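\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\U}{\mathcal{U}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\G}{\boldsymbol{G}}

\title{The Set-Cover Instance Game:\\ Shorter Proofs and Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the set-cover instance game of Johnson and Lu, each of $m$ agents buys a subset of an $n$-element universe at price $\alpha$ per element, and receives $\beta$ if the greedy set-cover algorithm selects it. We give short proofs of their description of the pure Nash equilibria, correcting it where it is false. With a fixed tie-breaking order, their main theorem holds as stated and follows from reading one run of the algorithm backwards. With a random order, an averaging argument replaces their key lemma, to which we give a counterexample.

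Two assertions of their random-order theorem need repair. One fails only in a boundary case with $n=1$. The other says that for $m\le n$ and $\alpha\le\beta$ the nonempty sets in an equilibrium are distinct singletons. Such equilibria always exist in this range, but others can exist too. We prove that there are no others when $\alpha>\beta/3$, and that this constant cannot be lowered.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

People who are judged by an algorithm have reason to study it closely, down to the way it breaks ties. Johnson and Lu \cite{JL14} made this the theme of their \emph{algorithm instance games}, in which the players' strategies together form the algorithm's input.

Their leading example concerns hiring. Candidates pay $\alpha$ for each skill they learn, and a job is worth $\beta$. The employer repeatedly hires whoever adds the most skills to the team, until nobody adds any. Ties go to the application nearer the top of the pile, and the pile is either in a known order or shuffled. This is the \emph{set-cover instance game (SCIG)}.

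For example, take two candidates, two skills and $\alpha=\beta/8$. If the order is known, then in equilibrium each candidate learns a single skill, different from the other's. If the pile is shuffled, it is also an equilibrium for both to learn both skills. Each then expects $\beta/2-2\alpha>0$, and a candidate who learns less is never hired.

The main results of \cite{JL14}, Theorems~1 and~3 there, describe the pure equilibria of the two games. In this paper we derive these descriptions from a few immediate properties of the greedy algorithm. The second theorem cannot be proved exactly as printed, since the example just given contradicts its first part. We prove a corrected statement and identify each change.

\subsection{Discussion and Related Work}

The closest work is \cite{JL14} itself; we know of no other proof or correction of its theorems. For the fixed order, Johnson and Lu first show that equilibrium sets are disjoint, by deleting a shared element and comparing two runs of the algorithm. They then show that the sets have at most one element. We get both conclusions at once from a single run. For the random order, they study what happens when a largest set is enlarged by one element (their Lemma~3). We need no such analysis. Instead we observe that at most $n$ agents are paid, so that among many agents one must be doing badly.

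Several ingredients come from \cite{JL14}: the deviation to a single unshared element, the profiles in part~2 of Theorem~\ref{thm:n}, the entry and exit calculation in its part~3, and the deviation that proves Theorem~\ref{thm:none}. We prove everything that we use.

Buying the whole universe resembles bidding the cap in an all-pay auction, where equilibria with ties at the cap are well known \cite{CG98}. Comparing the total prize with the payoff that each player can secure is a standard device in that subject. The count in Proposition~\ref{prop:third} is a relative of the Caro--Wei bound for the maximum-degree greedy algorithm \cite{Gri83}. Covering games such as those of \cite{CH10} are different in kind, because their players pay for a solution to a fixed instance.

\subsection{Summary of Results}

Our theorems carry the same numbers as their counterparts in \cite{JL14}. They compare as follows.
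\begin{itemize}
\item Theorem~\ref{thm:d}, for the fixed order, is proved in full, together with its converse. The auxiliary non-existence result, Theorem~\ref{thm:none}, needs the added hypothesis $n\ge2$.
\item Part~2 of Theorem~\ref{thm:n}, for the random order, is proved in full. Part~3 is proved in full, with its converse, apart from the case $n=1$, $\alpha=\beta/2$. There the printed statement misses some equilibria, which we supply.
\item Part~1 of that theorem concerns $m\le n$ and $\alpha\le\beta$. We prove that it holds as an existence statement throughout this range. As a statement about all equilibria it is false. We prove that it does describe every equilibrium that leaves an element unused, and every equilibrium when $\alpha>\beta/3$.
\end{itemize}

Section~\ref{sec:model} sets out the game. The three theorems are proved in \S\ref{sec:d} and \S\ref{sec:n}. The counterexamples and the threshold $\beta/3$ are in \S\ref{sec:limits}, on which those proofs do not depend. Section~\ref{sec:con} concludes.

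%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}
\label{sec:model}

Fix a universe $\U$ of $n\ge1$ elements, agents $1,\dots,m$, and constants $\alpha,\beta>0$. Agent $i$ chooses a set $S_i\subseteq\U$, which it is said to \emph{hold}. Given the profile $\calS=(S_1,\dots,S_m)$, an algorithm selects agents whose sets cover $\bigcup_i S_i$. If $p_i$ is the probability that agent $i$ is selected, its utility is
\[
u_i(\calS)=\beta p_i-\alpha|S_i|.
\]
As in \cite{JL14}, selecting an agent does not reward other agents who hold the same set.

An agent is \emph{empty} if it holds $\emptyset$. An element is \emph{unused} if it has no holder, and \emph{private} if it has exactly one. A profile is \emph{separated} if the nonempty agents hold distinct singletons.

\subsection{The Greedy Approximation Algorithm}

The algorithm starts by fixing an order $\pi$ of the agents. While some held element is uncovered, it selects an agent with the most uncovered elements, breaking ties in favor of the earliest in $\pi$. The deterministic version $\G_d$ uses the order $1,\dots,m$. The non-deterministic version $\G_n$ draws $\pi$ uniformly at random. The resulting games are SCIG($\G_d$) and SCIG($\G_n$).

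Three facts are immediate for every order.
\begin{itemize}
\item[(G1)] Each selected agent covers a new element. So at most $n$ agents are selected, none of them is empty, and no two of them hold the same set.
\item[(G2)] An agent with a private element is selected.
\item[(G3)] The first agent selected holds a largest set. So if anyone holds $\U$, the earliest holder of $\U$ is the only agent selected.
\end{itemize}
Under $\G_n$, symmetry and (G1) show that $k$ agents with the same set are each selected with probability at most $1/k$. Equality holds if that set is $\U$, or is a singleton whose element has no further holder.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Equilibrium Analysis}

By an \emph{equilibrium} we mean a pure Nash equilibrium: a profile in which no agent can strictly increase its utility by changing its own set. A nonempty set earns at most $\beta-\alpha$, and by (G2) a private singleton earns exactly that. Thus $\beta-\alpha$ is the highest possible utility when $\alpha\le\beta$. In any equilibrium of either game:
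\begin{itemize}
\item[(E1)] Every utility is nonnegative, since $\emptyset$ earns $0$. In particular, an agent who is never selected is empty.
\item[(E2)] An agent with a private element $e$ holds nothing else, since $\{e\}$ earns $\beta-\alpha$ and a larger set earns at most $\beta-2\alpha$.
\end{itemize}

\subsection{The Deterministic Case}
\label{sec:d}

With a fixed order, every nonempty agent in an equilibrium is selected. The last one selected therefore has a private element, and this property spreads backwards through the run.

\begin{theorem}
\label{thm:d}
Every equilibrium of SCIG($\G_d$) is separated. Moreover:
\begin{enumerate}
\item If $\alpha>\beta$, the unique equilibrium has every agent empty.
\item If $\beta/2\le\alpha<\beta$, the equilibria are exactly the separated profiles whose nonempty agents are $1,\dots,\min\{m,n\}$.
\item If $\alpha=\beta$, the equilibria are exactly the separated profiles.
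\end{enumerate}
\end{theorem}

One lemma does the work.

\begin{lemma}
\label{lem:back}
In an equilibrium of SCIG($\G_d$), every nonempty agent has a private element.
\end{lemma}

\begin{proof}
By (E1), all nonempty agents are selected. Suppose that some of them have no private element. Let $i$ be the last of these to be selected, and let $e$ be an element that $i$ newly covers. No agent selected earlier holds $e$. Each agent selected later holds only a private element, by (E2), and so does not share $e$ with $i$. Hence $e$ is private, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:d}]
Lemma~\ref{lem:back} and (E2) show that equilibria are separated. If $\alpha>\beta$, every nonempty set has negative utility, which gives part~1. If $\alpha=\beta$, a separated profile gives everyone the highest possible utility $0$, which gives part~3.

For part~2, take a separated profile. Nonempty agents already have the highest possible utility, and a set with two or more elements earns at most $\beta-2\alpha\le0$. So the only possible improvement is for an empty agent to take a singleton $\{e\}$. This pays exactly when $e$ is unused or its holder comes later in the order. No such move exists exactly when the nonempty agents are $1,\dots,\min\{m,n\}$.
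\end{proof}

The non-existence result follows at once.

\begin{theorem}
\label{thm:none}
If $m>n\ge2$ and $\alpha<\beta/2$, then SCIG($\G_d$) has no equilibrium.
\end{theorem}

\begin{proof}
An equilibrium would be separated, so some agent would be empty. By (G3), that agent could take any two elements and earn $\beta-2\alpha>0$.
\end{proof}

The hypothesis $n\ge2$ is needed. If $n=1$ and $\alpha\le\beta$, it is an equilibrium for agent~1 alone to hold the element.

\subsection{The Non-Deterministic Case}
\label{sec:n}

With a random order, agents can profitably share a set. The main point is that when agents are many and elements are cheap, someone must hold $\U$. After that, the only question is how many agents join in.

\begin{theorem}
\label{thm:n}
The following hold in SCIG($\G_n$).
\begin{enumerate}
\item Let $m\le n$ and $\alpha\le\beta$. A separated profile is an equilibrium if and only if $\alpha=\beta$ or no agent is empty. Any equilibrium that is not separated leaves no element unused and contains a set with at least two elements.
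\item Let $m>n$ and $\alpha=\beta/2$. Every profile in which each agent holds at most one element, and each element has one or two holders, is an equilibrium. In particular, if $m\ge2n$ there is such an equilibrium in which every element has two holders, and if $m\le2n$ there is one in which no agent is empty.
\item Let $\rho\ge2$ be an integer with $m>\rho n$ and
\[
\frac{\beta}{(\rho+1)n}<\alpha\le\frac{\beta}{\rho n}.
\]
The equilibria are exactly the profiles in which $k$ agents hold $\U$ and the rest are empty, where either
\begin{itemize}
\item $k=\rho$; or
\item $k=\rho-1$, provided that $\alpha=\beta/(\rho n)$ and that $\rho\ge3$ or $n=1$.
\end{itemize}
\end{enumerate}
\end{theorem}

The next lemma is the averaging step.

\begin{lemma}
\label{lem:avg}
If $m>2n$ and $\alpha n\le\beta/2$, then in every equilibrium some agent holds $\U$.
\end{lemma}

\begin{proof}
By (G1), $\sum_i p_i\le n$. So some agent has $p_i<1/2$ and earns less than $\beta/2$. If nobody held $\U$, then by (G3) this agent could take $\U$ and earn $\beta-\alpha n\ge\beta/2$.
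\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:n}]
\emph{Part 1.} If $\alpha=\beta$ or no agent is empty, a separated profile gives everyone the highest possible utility $\beta-\alpha$. Otherwise an empty agent gains by taking an unused element, which exists because $m\le n$.

In an equilibrium that is not separated, some agent holds at least two elements or shares a singleton, and so earns less than $\beta-\alpha$. No element is unused, or this agent would switch to it. Finally, if $m\le n$ sets of size at most one covered $\U$, the profile would be separated. So some set is larger.

\emph{Part 2.} The holder of a private element has the highest possible utility. Any other agent earns $0$, and every element is held by someone other than that agent. So it can earn at most $\beta/2-\alpha=0$ with a singleton, and at most $\beta-2\alpha=0$ with a larger set.

\emph{Part 3.} Put $t=\beta/(\alpha n)$, so that $\rho\le t<\rho+1$. By Lemma~\ref{lem:avg}, (G3) and (E1), an equilibrium consists of $k\ge1$ holders of $\U$ and $m-k$ empty agents. By (E2), $k\ge2$ unless $n=1$.

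Consider any profile of this form. An agent who switched to a nonempty proper subset of $\U$ would face a holder of $\U$ and never be selected; for $n=1$ there is no such subset. So only switches between $\U$ and $\emptyset$ matter. A holder is willing to stay if and only if $\beta/k\ge\alpha n$, that is, $k\le\rho$. In that case an empty agent exists, since $m>\rho$. It is willing to stay out if and only if $\beta/(k+1)\le\alpha n$, that is, $k+1\ge t$. Both conditions hold exactly when $k=\rho$, or $k=\rho-1$ and $t=\rho$. Together with the requirement that $k\ge2$ unless $n=1$, this is the stated list.
\end{proof}

The only equilibria in part~3 that \cite{JL14} excludes are those with $n=1$, $\rho=2$, $\alpha=\beta/2$ and $k=1$.

\subsection{Counterexamples and a Sharp Threshold}
\label{sec:limits}

Part~1 of \cite[Theorem~3]{JL14} asserts that equilibria of SCIG($\G_n$) are separated when $m\le n$ and $\alpha\le\beta$. Here are two ways in which this fails.

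\begin{example}
\label{ex:full}
Let $2\le m\le n$ and $\alpha\le\beta/(2n)$. Let $k=\min\{m,\lfloor\beta/(\alpha n)\rfloor\}\ge2$ agents hold $\U$, and let the rest be empty. As in the last proof, only switches between $\U$ and $\emptyset$ matter. Holders earn $\beta/k-\alpha n\ge0$, and if $k<m$ an entrant would earn $\beta/(k+1)-\alpha n<0$. So this is an equilibrium.
\end{example}

\begin{example}
\label{ex:triangle}
Let $\U=\{a,b,c\}$, $\alpha=\beta/3$ and $m\ge3$. Three agents hold the three pairs, and the rest are empty. The two pairs that come first in $\pi$ are selected, so each pair has selection probability $2/3$ and every agent earns $0$.

No switch earns more. The set $\U$ costs $\beta$. A switch to a pair duplicates another agent's set, so it earns at most $\beta/2-2\alpha<0$. A switch to a singleton, say $\{a\}$, costs $\beta/3$ and is rewarded only if another agent's pair $\{b,c\}$ is selected first. If the deviator was empty, this has probability $1/3$. If the deviator held a pair, the remaining pair containing $a$ must come after both $\{b,c\}$ and the deviator in $\pi$, so the reward has probability at most $1/3$. Hence this is an equilibrium.
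\end{example}

For $m\ge4$, Example~\ref{ex:triangle} also refutes Lemma~3 of \cite{JL14}. That lemma says that if $m>n$ and $\alpha<\beta/2$, an agent with $0<p_i<1$ in equilibrium holds $\U$. Its proof passes from $p_i<1$ to $p_i\le1/2$, whereas here $p_i=2/3$.

For $m=3$, the example shows that the constant in the next result cannot be lowered.

\begin{proposition}
\label{prop:third}
If $\alpha>\beta/3$, every set in an equilibrium of SCIG($\G_n$) has at most one element. Hence, if $m\le n$ and $\beta/3<\alpha\le\beta$, every equilibrium is separated.
\end{proposition}

\begin{proof}
By (E1), no set has more than two elements. Suppose that $N\ge1$ agents hold pairs, and let $V$ be the union of these pairs. Pairs are counted with multiplicity.

A singleton $\{a\}$ and a pair $\{a,b\}$ are never both selected. If the pair is selected first, it covers $a$. If the singleton is selected first, the greedy rule implies that $b$ was already covered, so the pair has nothing left to add. Two such agents would have total utility at most $\beta-3\alpha<0$, contrary to (E1). Thus only pairs meet $V$. By (E2), each element of $V$ lies in at least two pairs, so $N\ge|V|$.

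In any run, suppose that $x$ selected pairs cover two new elements each and $y$ cover one each. Then $N\ge|V|=2x+y$. The $x$ pairs are selected first. They leave $y$ elements of $V$ uncovered, no two in a common pair, and these elements lie in at least $2y$ further pairs. So also $N\ge x+2y$. Adding the two inequalities gives $x+y\le2N/3$. The $N$ agents therefore have total utility at most $2N(\beta/3-\alpha)<0$, contrary to (E1).

The second assertion now follows from part~1 of Theorem~\ref{thm:n}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding Remarks}
\label{sec:con}

Two observations carry the proofs of the main theorems. In a deterministic equilibrium, having a private element passes from later selections to earlier ones. Under a random order, with $m>2n$ and $\alpha n\le\beta/2$, the rewards are too few to give every agent what an uncontested purchase of $\U$ would earn. Neither observation requires following the algorithm beyond its first step after a change of strategy.

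The contrast that Johnson and Lu drew between the two tie-breaking rules stands, and the random-order game has more equilibria than they listed. We have not classified all of them when $\alpha\le\beta/3$, outside the range of part~3 of Theorem~\ref{thm:n}. Example~\ref{ex:triangle} shows that such a classification must allow sets other than $\emptyset$, singletons and $\U$.

\end{document}
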